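# Worst-case complexity of level bundle methods that impose constraint cuts at level zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated constrained level-bundle (ACLB) method of Chen, Ye and Zhang solves convex constrained problems of Hölder smoothness $\rho\in[0,1]$ in $O(\epsilon^{-3(1+\rho)/(1+3\rho)})$ iterations. This is a factor $1/\epsilon$ more than is needed without constraints. We show that the bound is attained when the bundle is not compressed, even if all cuts are kept forever and the lower bound is computed exactly from them. We then consider all deterministic methods that keep every cut and evaluate only in the convex hull of the starting point and their level sets, where constraint cuts are imposed at level zero. For this class the optimal complexity is $\epsilon^{-(3+\rho)/(1+3\rho)}$ up to logarithmic factors, and a change to one step of ACLB achieves it. Our examples have a linear objective, one constraint, dimension polynomial in $1/\epsilon$, and a Lagrange multiplier of size up to $1/\epsilon$. We also determine the dependence on smaller multipliers.

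**Keywords** Convex optimization · Level bundle method · Functional constraints · Acceleration · Lower complexity bounds

## 1 Introduction

### 1.1 Problem description

We study the problem

$$F^*:=\min_{x\in X}\{F(x): g(x)\le 0\},\tag{1}$$

where $X$ is a compact convex set of diameter $D_X$ in a Euclidean space, $F$ and $g$ are convex, and (1) is feasible. An oracle call at $z\in X$ returns the *cuts* $\ell_\phi(z,\cdot):=\phi(z)+\langle\phi'(z),\cdot-z\rangle$ of $\phi\in\{F,g\}$, where $\phi'(z)\in\partial\phi(z)$. We assume that, for some $\rho\in[0,1]$ and $H>0$,

$$\phi(x)-\ell_\phi(z,x)\le\frac{H}{1+\rho}\|x-z\|^{1+\rho},\qquad x,z\in X,\quad \phi\in\{F,g\}.\tag{2}$$

A point $x\in X$ is an *$\epsilon$-solution* if $F(x)\le F^*+\epsilon$ and $g(x)\le\epsilon$. Level bundle methods certify this by a lower bound $L\le F^*$ for which the *gap*

$$h(x,L):=\max\{F(x)-L,\ g(x)\}$$

is at most $\epsilon$. An instance includes a starting pair $(z_0,L_0)$ with $z_0\in X$ and $L_0\le F^*$, and we write $\Delta_0:=h(z_0,L_0)$. A number $\lambda\ge0$ is a *Lagrange multiplier* if $F+\lambda g\ge F^*$ on $X$.

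Our lower bounds hold on the class $\mathcal P_\rho(\Lambda)$ of instances, of any dimension, with the following properties:

- $F$ is linear and 1-Lipschitz;
- (2) holds with $H=1$, and $D_X\le3$, $\Delta_0\le1$;
- Slater's condition holds, and there is a Lagrange multiplier $\lambda\le\Lambda$.

### 1.2 Related work

Level methods were introduced by Lemaréchal, Nemirovskii and Nesterov [7] and accelerated by Lan [6]. Without functional constraints, the accelerated methods have the optimal complexity $\epsilon^{-2/(1+3\rho)}$; see [4] for the lower bound.

Let $m^F$ and $m^g$ be the maxima of the cuts of $F$ and $g$ collected so far. These models give the lower bound

$$\hat L:=\max\big\{L_0,\ \min\{m^F(x):x\in X,\ m^g(x)\le0\}\big\}\le F^*.\tag{3}$$

One family of methods for (1) is built on the level sets

$$\{x\in X:\ m^F(x)\le L+l,\ \ m^g(x)\le 0\}.\tag{4}$$

Here the objective cuts are relaxed by $l>0$, while the constraint cuts are imposed at level zero.

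The basic scheme, which we call CLB, has a parameter $\beta\in(0,1)$. Given $z_0,\dots,z_k$ and all their cuts, it proceeds as follows.

a. Choose $L\in[L_0,\hat L]$ so that (4) is nonempty for $l=(1-\beta)\min_{i\le k}h(z_i,L)$.

b. Let $z_{k+1}$ be the projection of one of $z_0,\dots,z_k$ onto (4).

Van Ackooij and de Oliveira [11] raise $L$ by $l$ whenever (4) is empty, and obtain $O(\epsilon^{-3})$ iterations for $\rho=0$. The choice $L=\hat L$ is attributed in [2, Sect. 1.2] to Kiwiel [5], with complexity $O(\epsilon^{-2}\log(1/\epsilon))$. Chen, Ye and Zhang [2] combine level sets of the form (4) with acceleration. Their ACLB method needs $O(\epsilon^{-3(1+\rho)/(1+3\rho)})$ iterations [2, Theorem 6].

A second family finds the root of $L\mapsto\min_X h(\cdot,L)$ by Newton or secant steps [1, 7, 10]. With this approach, Deng, Lan and Lin [3] obtain $O(\epsilon^{-2/(1+3\rho)}\log(1/\epsilon))$. Lin and Zhang [8] study an accelerated level method for an exact penalty under quadratic growth.

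The bounds in [2, 11] multiply the largest possible number of lower bound updates by the largest possible cost of one update. One might expect this to be an overestimate, especially when old cuts are kept. We know of no earlier lower bound for these methods that exceeds the general $\Omega(\epsilon^{-2/(1+3\rho)})$ by a power of $\epsilon$.

### 1.3 Contribution

We show that the extra factor in the ACLB bound is real, and that it has two separate causes. Table 1 summarizes the results.

**Table 1** Worst-case complexity on $\mathcal P_\rho(\Lambda)$ for sufficiently large $\Lambda\le1/\epsilon$. The last two columns take $\Lambda=1/\epsilon$. The symbol $\tilde\Theta$ hides a factor $\log^{1+\rho}\Lambda$ in the lower bound

| Method | Complexity | $\rho=0$ | $\rho=1$ |
|---|---|---|---|
| CLB, all cuts kept | $\Omega(\Lambda\,\epsilon^{-2/(1+\rho)})$ | $\Omega(\epsilon^{-3})$ | $\Omega(\epsilon^{-2})$ |
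| ACLB, uncompressed or with full memory | $\Theta(\Lambda\,\epsilon^{-2/(1+3\rho)})$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3/2})$ |
| Best zero-level method (Definition 1) | $\tilde\Theta(\Lambda^{(1+\rho)/(1+3\rho)}\epsilon^{-2/(1+3\rho)})$ | $\tilde\Theta(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-1})$ |

The first cause is that ACLB restarts its acceleration weights whenever a level set is empty. This costs a factor $\Lambda^{2\rho/(1+3\rho)}$, which disappears if the weights simply continue.

The second cause is the zero in (4). It costs the remaining factor $\Lambda^{(1+\rho)/(1+3\rho)}$. When all cuts are kept, no deterministic choice of weights, prox-centers or points in the level sets saves more than a polylogarithmic part of this factor.

The first row also shows that CLB with $L=\hat L$ has no $O(\epsilon^{-2}\log(1/\epsilon))$ bound in terms of Lipschitz constants and $D_X$ alone. This concerns the scheme as summarized in [2]; we make no claim about the variants analyzed in [5].

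The results have some limitations. The examples depend on $\epsilon$ and have high dimension. The lower bounds do not cover bundle compression. The hard function is always the constraint, so we do not decide whether the separate objective terms in [2, Theorem 6], including the max-type term, are sharp. Finally, our modified method serves to identify the best exponent in its class. The methods of [3], which lie outside that class, have a better worst-case exponent.

### 1.4 Paper organization

Section 2 defines the methods, and Sect. 3 proves the upper bounds. Section 4 contains the main results, the lower bounds in Theorems 9 and 11. Section 5 closes with some open questions.

## 2 Constrained level-bundle methods

Fix $\beta,\theta\in(0,1)$ and put $q:=1-\beta+\theta\beta<1$. As in [2], the weights satisfy

$$\alpha_1=1,\qquad 0<\alpha_k\le1,\qquad \frac{c_1}{k}\le\alpha_k\le\frac{c_2}{k},\qquad \frac{1-\alpha_{k+1}}{\alpha_{k+1}^2}\le\frac1{\alpha_k^2}\tag{5}$$

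for constants $0<c_1\le1\le c_2$. An example is $\alpha_k=2/(k+1)$.

**Procedure 1** (gap reduction). The input is $(x,L)$ with $L\le F^*$ and gap $\Delta=h(x,L)$.

1. Set $l=(1-\beta)\Delta$, $R_0=X$, $x_0=x_0^u=x$ and $k=1$.
2. Set $x_k^l=(1-\alpha_k)x_{k-1}^u+\alpha_kx_{k-1}$ and
$$\underline R_k=\{z\in R_{k-1}:\ \ell_F(x_k^l,z)\le L+l,\ \ \ell_g(x_k^l,z)\le0\}.$$
3. If $\underline R_k\neq\emptyset$, let $x_k$ be the projection of $x$ onto $\underline R_k$. Otherwise apply one of two rules, fixed in advance:
   - (Restart) Return $(x_{k-1}^u,\,L+l)$.
   - (Continue) Replace $L$ by $L+l$ and $R_{k-1}$ by $X$, recompute $\underline R_k$, and repeat Step 3. This needs no oracle call.
4. Set $\tilde x_k^u=(1-\alpha_k)x_{k-1}^u+\alpha_kx_k$. Let $x_k^u=\tilde x_k^u$ if $h(\tilde x_k^u,L)<h(x_{k-1}^u,L)$, and $x_k^u=x_{k-1}^u$ otherwise. If $h(x_k^u,L)\le q\Delta$, return $(x_k^u,L)$.
5. Choose a closed convex set $R_k$ with $\underline R_k\subseteq R_k\subseteq\{z\in X:\langle x_k-x,z-x_k\rangle\ge0\}$. Increase $k$ by one and go to Step 2.

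**Algorithm 1.** Starting from $(z_0,L_0)$, apply Procedure 1 repeatedly until the gap is at most $\epsilon$.

With the rule Restart, Algorithm 1 is the ACLB method of [2]. With the rule Continue we call it ACLB-C. That rule adapts the treatment of empty level sets in [11]. An *iteration* is an execution of Step 2, and it evaluates at most two points.

We call a method *uncompressed* if $R_k=\underline R_k$ in Step 5. Even then, ACLB forgets its cuts between calls of Procedure 1. We therefore also consider versions with *full memory*. In these, $R_k=\underline R_k$ is the set (4), formed from the cuts at all points $x^l_i$ of the present and all earlier calls. In addition, Restart may return any lower bound in $[L+l,\hat L]$.

The following class retains the level sets (4) and leaves the other choices free.

**Definition 1.** Consider a deterministic method that calls the oracle at $z_0,z_1,\dots$ and outputs one of these points. Let $m_k^F$, $m_k^g$ and $\hat L_k$ be the models and the bound (3) formed from all cuts at $z_0,\dots,z_k$, and put

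$$X_k:=\{x\in X:\ m_k^F(x)\le\hat L_k+\Delta_0,\ \ m_k^g(x)\le0\}.$$

The method is a *zero-level method* if, on every instance and for every $k$,

$$z_{k+1}\in\operatorname{conv}\big(\{z_0\}\cup X_0\cup\dots\cup X_k\big).$$

CLB is a zero-level method. So are the full memory versions of ACLB and ACLB-C, provided they also collect the cuts at the points $\tilde x_k^u$. Indeed, all of them have $L\le\hat L$ and $l\le\Delta_0$, so each projection lies in some $X_k$.

## 3 Convergence analysis

The results of this section hold for every choice in Step 5. They also hold with full memory, with or without the cuts at $\tilde x_k^u$. The letter $C$ denotes constants depending only on $\beta,\theta,c_1,c_2$. The first lemma extends [2, Lemmas 2–4 and Proposition 5] to a lower bound that changes during the call.

**Lemma 2.** *Procedure 1 preserves the inequality $L\le F^*$. A call with input gap $\Delta$, in which Continue is applied at most $J$ times, has at most*

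$$1+C\big((J+1)^{(1+\rho)/2}HD_X^{1+\rho}/\Delta\big)^{2/(1+3\rho)}$$

*iterations.*

*Proof.* For the current $L$, the set $\{z\in X:F(z)\le L+l,\ g(z)\le0\}$ is contained in $\underline R_k$. This is immediate with full memory. Otherwise it follows by induction from the last time the localizer was set to $X$. Hence $\underline R_k=\emptyset$ implies $L+l<F^*$. Together with (3), this proves the first claim.

Suppose that $K$ iterations are completed without a return, and put $d_k=\|x_k-x_{k-1}\|$. If $k\ge2$ and $L$ does not change in iteration $k$, then $x_k\in R_{k-1}$, so

$$\|x_k-x\|^2\ge\|x_{k-1}-x\|^2+d_k^2.$$

There are at most $J+1$ other iterations. Each of them has $d_k\le D_X$, and the displayed inequality telescopes between them. Therefore $\sum_{k\le K}d_k^2\le2(J+1)D_X^2$.

Let $E_k=h(x_k^u,L)-l$, with the value of $L$ at the end of iteration $k$. Since $\tilde x_k^u-x_k^l=\alpha_k(x_k-x_{k-1})$, convexity and (2) give

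$$\phi(\tilde x_k^u)\le(1-\alpha_k)\phi(x_{k-1}^u)+\alpha_k\ell_\phi(x_k^l,x_k)+H(\alpha_kd_k)^{1+\rho},\qquad\phi\in\{F,g\}.$$

We have $\ell_F(x_k^l,x_k)\le L+l$ and $\ell_g(x_k^l,x_k)\le l$, and raising $L$ does not increase $h$. Thus

$$E_k\le(1-\alpha_k)E_{k-1}+H(\alpha_kd_k)^{1+\rho}.$$

Also $E_k>\beta\theta\Delta$ for $1\le k\le K$. We divide by $\alpha_k^2$, sum, and apply (5) and Hölder's inequality to obtain

$$\beta\theta\Delta<E_K\le\alpha_K^2H\sum_{k\le K}\alpha_k^{\rho-1}d_k^{1+\rho}\le\frac{2c_2^2}{c_1}H\big((J+1)D_X^2\big)^{(1+\rho)/2}K^{-(1+3\rho)/2}.$$

Solving for $K$ completes the proof. ∎

**Theorem 3.** *Let $0<\epsilon<\Delta_0$. Let $\lambda$ be a Lagrange multiplier, with $\lambda=\infty$ if there is none, and put*

$$N_\epsilon=(HD_X^{1+\rho}/\epsilon)^{2/(1+3\rho)},\qquad\Lambda_\epsilon=1+\min\{\lambda,\ (F^*-L_0)/\epsilon\}.$$

*An $\epsilon$-solution is found*

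*(a) by ACLB within $C\Lambda_\epsilon\big(N_\epsilon+\log(2\Delta_0/\epsilon)\big)$ iterations;*

*(b) by ACLB-C within $C\big(\Lambda_\epsilon^{(1+\rho)/(1+3\rho)}N_\epsilon+\log(2\Delta_0/\epsilon)\big)$ iterations.*

*Proof.* The input gaps of successive calls do not increase. For $i\ge0$, let group $i$ consist of the calls whose input gap lies in $(2^i\epsilon,2^{i+1}\epsilon]$.

If $\lambda<\infty$, an input $(x,L)$ with gap $\Delta$ satisfies $F^*\le F(x)+\lambda g(x)\le L+(1+\lambda)\Delta$. In every case $L\ge L_0$. Hence $F^*-L\le2^{i+1}\epsilon\Lambda_\epsilon$ throughout group $i$.

Each empty level set raises $L$ by at least $(1-\beta)2^i\epsilon$, so the group contains at most $2\Lambda_\epsilon/(1-\beta)$ of them. It also contains at most $1+\log_{1/q}2$ calls that return in Step 4.

For ACLB, the group therefore has at most $C\Lambda_\epsilon$ calls, each with $J=0$. For ACLB-C it has at most $C$ calls, each with $J\le C\Lambda_\epsilon$. Apply Lemma 2 and sum over the at most $\log_2(2\Delta_0/\epsilon)$ groups. ∎

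**Remark 4.** The polynomial dependence on $\Lambda_\epsilon$ can be avoided by giving up the zero in (4). Consider full memory ACLB in which Restart returns $\hat L$, and replace $m^g\le0$ by $m^g\le l$ in (4). Lemma 2 is unaffected, and the Newton argument of [7] applies.

To see this, let $\bar L$ and $\bar\Delta$ be the first lower bound and gap of a group. When a level set is empty, the convex function $\psi(t)=\min_X\max\{m^F-t,m^g\}$ satisfies

$$\psi(\bar L)\le\bar\Delta,\qquad\psi(L)>(1-\beta)\bar\Delta/2,\qquad\psi(\hat L)\le0.$$

Hence $\hat L-\bar L\ge\frac2{1+\beta}(L-\bar L)$. The first restart already raises $L$ by at least $(1-\beta)\bar\Delta/2$. So each group has $O(\log(2\Lambda_\epsilon))$ calls, and this quantity replaces $\Lambda_\epsilon$ in Theorem 3(a).

## 4 Lower complexity bounds

Throughout this section $\Lambda\le1/\epsilon$ is large and $\Delta:=4\epsilon$. Both constructions consist of $M$ blocks placed at equally spaced objective values. About $n$ cuts are needed to exclude one block. The last of these cuts confines the next nonempty level sets to the vicinity of the following block, where the work begins again.

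### 4.1 Smoothing and the domain

We use local smoothing of a maximum of affine functions, an idea taken from Guzmán and Nemirovski [4]. Fix $\Gamma,\delta>0$ and put $\tau=\delta/(3\Gamma^2)$. For a finite nonempty set $\mathcal A$ of affine functions whose gradients have norm at most $\Gamma$, define

$$S[\mathcal A](x):=\min_u\Big\{\max_{a\in\mathcal A}\Big(a(u)+\frac\tau2\|\nabla a\|^2\Big)+\frac1{2\tau}\|u-x\|^2\Big\}.$$

**Lemma 5.** *The function $S[\mathcal A]$ is convex and differentiable, and the following statements hold.*

*(a) $S[\{a\}]=a$, and $\max_{\mathcal A}a\le S[\mathcal A]\le\max_{\mathcal A}a+\delta$.*

*(b) If $3\Gamma^{1+\rho}\le\delta^\rho$, then $S[\mathcal A]$ satisfies (2) with $H=1$.*

*(c) Let $\emptyset\ne\mathcal B\subseteq\mathcal A$. If $a(x)\le\max_{a'\in\mathcal B}a'(x)-\delta$ for all $a\in\mathcal A\setminus\mathcal B$, then $S[\mathcal A]$ and $S[\mathcal B]$ have the same cut at $x$.*

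*Proof.* $S[\mathcal A]$ is the Moreau envelope of a $\Gamma$-Lipschitz convex function. Its gradient is $(x-u)/\tau$, where $u$ is the minimizer. This gradient has norm at most $\Gamma$ and is $1/\tau$-Lipschitz.

(a) The identity is a direct computation, and it implies the lower bound. For the upper bound take $u=x$.

(b) Gradients at points a distance $r$ apart differ by at most

$$(2\Gamma)^{1-\rho}(r/\tau)^\rho\le3\Gamma^{1+\rho}\delta^{-\rho}r^\rho\le r^\rho.$$

Integration gives (2).

(c) Let $u$ be the minimizer for $\mathcal B$, so that $\|u-x\|\le\tau\Gamma$. For $a\notin\mathcal B$,

$$a(u)+\tfrac\tau2\|\nabla a\|^2\le a(x)+\tfrac32\tau\Gamma^2\le\max_{\mathcal B}a'(x)-\tfrac32\tau\Gamma^2\le\max_{\mathcal B}a'(u).$$

The function minimized for $\mathcal A$ thus equals the one for $\mathcal B$ at $u$, and it dominates it everywhere. Hence the minimizers and the minimum values coincide. ∎

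We now describe the domain. Fix an integer $M\ge1$ and numbers $\omega,V>0$ with

$$3(M+1)\omega\le V\le\Lambda\epsilon.\tag{6}$$

A point is $x=(p,y)$, where $p=(p_0,\dots,p_{M+1})$. We write $p_*=p_{M+1}$ and $P_j=p_0+\dots+p_j$. For a closed convex cone $\mathcal K$, specified later, let

$$X=\Big\{(p,y):\ p\ge0,\ \sum_jp_j=1,\ y\in\mathcal K,\ \|y\|_2\le1-p_0\Big\},\qquad F(x)=\omega\sum_{j=1}^Mjp_j+Vp_*.$$

With $e_j$ denoting the unit vectors, put $v_0=(e_0,0)$ and $v_*=(e_{M+1},0)$. The point $v_0$ is the unique minimizer of $F$ on $X$. The starting pair is $(z_0,L_0)=(v_0,0)$.

We need a norm in which all partial sums $P_j$ are small linear forms. For this we use the dyadic decomposition familiar from the Rademacher–Menshov inequality. Put $b=1+\lceil\log_2(M+2)\rceil$. For $0\le r<b$, let $\mathcal I_r$ be the partition of $\{0,\dots,M+1\}$ into consecutive intervals of length $2^r$, the last of which may be shorter. Set

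$$\|x\|^2=F(x)^2+\frac1b\sum_{r=0}^{b-1}\sum_{I\in\mathcal I_r}\Big(\sum_{i\in I}p_i\Big)^2+\|y\|_2^2.$$

All gradients and projections below refer to this Euclidean norm. A linear change of variables turns it into the standard one.

**Lemma 6.** *(a) Each linear form $p_j$ and $P_j$ has norm at most $b$.*

*(b) If $x\in X$, $1\le j\le M$ and $P_{j-1}\le2p_*$, then*

$$\frac{F(x)-j\omega}{\omega}\ \ge\ P_{j-1}+p_*+\sum_{i=j+1}^M(i-j)p_i\ \ge\ 1-p_j.$$

*(c) Let $g$ be convex and satisfy (2) with $H=1$. If $g(v_0)=\Delta$ and $g(v_*)\le-\Delta/2$, then the instance belongs to $\mathcal P_\rho(\Lambda)$, and $\Delta_0=\Delta$.*

*Proof.* (a) Each of $\{j\}$ and $\{0,\dots,j\}$ is a disjoint union of at most $b$ of the intervals. Apply the Cauchy–Schwarz inequality.

(b) We have

$$F(x)-j\omega\ge-j\omega P_{j-1}+\omega\sum_{i=j+1}^M(i-j)p_i+(V-j\omega)p_*.$$

By (6), $(V-(j+1)\omega)p_*\ge2(j+1)\omega p_*\ge(j+1)\omega P_{j-1}$. This gives the first inequality, and the second is clear.

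(c) The definition of the norm makes $F$ 1-Lipschitz. Its three terms contribute at most $1$, $2$ and $4$ to $D_X^2$. Also $\Delta_0=\Delta\le4/\Lambda\le1$. Since $v_*$ is a Slater point, a multiplier $\lambda$ exists. Finally, $0\le F^*\le V-\lambda\Delta/2$ gives $\lambda\le\Lambda$. ∎

### 4.2 Worst-case instances for ACLB and CLB

Let $n\ge b^2$ be an integer and let $\mu\in(0,1/2]$ satisfy

$$972\,\Delta\,n^{(1+\rho)/2}\le\mu^\rho.\tag{7}$$

Take $\omega=8\Delta$, $V=\Lambda\epsilon$ and $\mathcal K=\mathbb R_+^{M\times n}$. Write $w_{j,i}=\sqrt n\,y_{j,i}$ and $w_{j,0}=p_j$. For $1\le j\le M$, define

$$B_{j,i}=4(p_j+w_{j,i-1}-2w_{j,i})\quad(1\le i\le n),\qquad B_{j,n+1}=4(p_j+w_{j,n})+\sum_{r=1}^{j-1}p_r.$$

These forms link the coordinates in a chain, as in Nesterov's worst-case quadratic [10]. Let $\mathcal A$ consist of

$$a_-=-\Delta/2,\qquad a_0=\Delta(p_0-p_*),\qquad a_{j,i}=\Delta\big((1-\mu)p_0-p_*+B_{j,i}\big).$$

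By Lemma 6(a) and $b\le\sqrt n$, all gradients have norm at most $\Gamma:=18\Delta\sqrt n$. Put $\delta=\mu\Delta$ and $g=S[\mathcal A]$. Condition (7) implies $3\Gamma^{1+\rho}\le\delta^\rho$.

At $v_0$ the function $a_0$ exceeds all other members of $\mathcal A$ by at least $\delta$. At $v_*$ the same holds for $a_-$. Lemma 5 therefore gives

$$\ell_g(v_0,\cdot)=a_0,\qquad\ell_g(v_*,\cdot)=a_-,$$

and the instance belongs to $\mathcal P_\rho(\Lambda)$. These identities also show that $(v_0,0)$ is the pair that the initialization of [2, Algorithm 1, Step 2] computes from $v_*$.

Order the pairs $(j,i)$ lexicographically and define

$$W_{j,i}=\{x\in X:\ a_0(x)\le0,\ \ a_{j',i'}(x)\le0\ \text{ for all }(j',i')<(j,i)\}.$$

We say that a point has *type $(j,i)$* if it lies in $W_{j,i}$, has $p_j\ge7/8$, and has $y_{j',i'}=0$ for all $(j',i')\ge(j,i)$.

**Lemma 7.** *Let $z$ have type $(j,i)$, let $\alpha\in[\mu,1]$, and put $x=(1-\alpha)v_0+\alpha z$. Then $\ell_g(x,\cdot)=a_{j,i}$ and $g(x)>\Delta$.*

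*Proof.* We first evaluate the forms $B$ at $z$.

- Those preceding $(j,i)$ are at most $p_*\le1/8$, because $z\in W_{j,i}$.
- Those following $(j,i)$ in block $j$ are at most $4p_j+1/8$.
- Those in later blocks are at most $3/2$.

Next, $w_{j,i-1}\ge3/8$. This is clear for $i=1$. For $i\ge2$ it follows from $B_{j,i-1}\le1/8$, $w_{j,i-2}\ge0$ and $p_j\ge7/8$. Hence $B_{j,i}(z)\ge4p_j+3/2\ge5$, which exceeds every other form by at least $1$.

All the forms vanish at $v_0$. So $a_{j,i}(x)$ exceeds every other $a_{j',i'}(x)$ by at least $\alpha\Delta\ge\delta$. Moreover,

$$a_{j,i}(x)-a_0(x)\ge\Delta(5\alpha-\mu)\ge\delta,$$

$$a_{j,i}(x)\ge\Delta\big((1-\mu)(1-\alpha)+4\alpha\big)>\Delta\ge a_-+\delta.$$

Apply Lemma 5(c) with $\mathcal B=\{a_{j,i}\}$. ∎

Call a level $t$ *admissible for $j$* if $j\omega\le t\le j\omega+\Delta$, or if $M=j=1$ and $\omega\le t\le V/16$.

**Lemma 8.** *We have $\min_{W_{j,i}}F=j\omega$. If $t$ is admissible for $j$, then the set $W=W_{j,i}\cap\{F\le t\}$ has the following properties.*

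*(a) $a_{j,n+1}>0$ on $W$.*

*(b) If a point has $y_{j',i'}=0$ for all $(j',i')\ge(j,i)$, then its projection onto $W$ has type $(j,i)$.*

*Proof.* On $W_{j,i}$ we have $P_{j-1}\le2p_*$. This follows from $a_0\le0$ if $j=1$, and from $a_{j-1,n+1}\le0$ otherwise. Lemma 6(b) then gives $F\ge j\omega$. Equality holds at the point of $W_{j,i}$ with $p=e_j$, $w_{j,1}=\dots=w_{j,n}=1$, and all other entries of $y$ equal to zero.

Next, $p_j\ge7/8$ on $W$. If $t\le j\omega+\Delta$, this is Lemma 6(b). In the other case it follows from $p_0\le p_*\le1/16$. Therefore $a_{j,n+1}\ge\Delta(4p_j-p_*)>0$ on $W$, which is (a).

For (b), setting the indicated entries of $y$ to zero maps $W$ into itself. It strictly reduces the distance to the given point unless those entries already vanish. ∎

**Theorem 9.** *Fix $\rho\in[0,1]$, $\beta,\theta\in(0,1)$ and weights satisfying (5). There are $c,\Lambda_0>0$, depending only on $\rho$ and $c_1$, with the following property. Whenever $\Lambda_0\le\Lambda\le1/\epsilon$, each method below has an instance in $\mathcal P_\rho(\Lambda)$ on which every point evaluated in the first $T$ iterations has $g\ge4\epsilon$:*

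*(a) uncompressed ACLB, with $T\ge c\,\Lambda\,\epsilon^{-2/(1+3\rho)}$;*

*(b) ACLB with full memory, with $T\ge c\,\Lambda\,\epsilon^{-2/(1+3\rho)}$;*

*(c) CLB, with $T\ge c\,\Lambda\,\epsilon^{-2/(1+\rho)}$.*

*Proof.* For (a) and (b), take

$$n=\big\lfloor(c_1/(2916\Delta))^{2/(1+3\rho)}\big\rfloor,\qquad\mu=c_1/(n+2).$$

Since $\mu^\rho\ge c_1n^{-\rho}/3$, condition (7) holds. For (c), take $n=\lfloor(1944\Delta)^{-2/(1+\rho)}\rfloor$ and $\mu=1/2$, which also satisfy (7).

Let $M=1$ in (a), and $M=\lfloor\Lambda/96\rfloor-1$ in (b) and (c). For large $\Lambda$, condition (6) holds. So does $n\ge b^2$, because $n$ is at least a constant multiple of $\sqrt\Lambda$.

We first follow one call of Procedure 1 with input $(v_0,L)$, where $L\ge0$. Its gap is $\Delta$, and its first cut is $a_0$. Put $t=L+l$, and suppose that $\underline R_1=W_{j,1}\cap\{F\le t\}$. If $t<j\omega$, this set is empty and the call returns at once.

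Suppose instead that $t$ is admissible for $j$. We claim that, for $k=1,\dots,n+1$,

$$\underline R_k=W_{j,k}\cap\{F\le t\},\qquad x_k\text{ has type }(j,k),\qquad x_k^u=v_0.$$

We argue by induction on $k$. The first assertion implies the second by Lemma 8(b). Since $\alpha_k\ge\mu$, Lemma 7 gives $g(\tilde x_k^u)>\Delta$. Thus $x_k^u=v_0$, and Step 4 does not return. Since $\alpha_{k+1}\ge\mu$, the same lemma shows that the cut at $x_{k+1}^l$ is $a_{j,k}$. This gives the first assertion for $k+1$ if $k\le n$, and the claim follows.

By Lemma 8(a), the cut $a_{j,n+1}$ makes $\underline R_{n+2}$ empty. The call therefore takes $n+2$ iterations. It returns the same point $v_0$ with the same gap $\Delta$.

(a) Every call has $j=1$, and the $r$th call has $t=rl$ as long as $rl\le V/16$. The number of these levels in $[\omega,V/16]$ is at least $(V/16-\omega)/l-1\ge\Lambda/64-9$. Each costs $n+2$ iterations.

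(b) We show by induction that, until block $M$ is finished, each call starts with $L\le j\omega$ and has $\underline R_1=W_{j,1}\cap\{F\le t\}$ for some $j$. This holds initially with $j=1$. If $t<j\omega$, the call adds no cut other than $a_0$, and it returns a lower bound of at most $\hat L=j\omega$. Otherwise $t$ is admissible, because $l\le\Delta$. The call then adds exactly the cuts of block $j$. If $j<M$, it returns a lower bound of at most $\hat L=(j+1)\omega$. Thus each of the $M$ blocks costs $n+2$ iterations.

(c) Suppose that the cuts so far define $W_{j,i}$, and that all iterates so far have $y_{j',i'}=0$ for $(j',i')\ge(j,i)$. This holds after the call at $z_0$, with $(j,i)=(1,1)$. Then $\hat L=j\omega$ and $l\le\Delta$, so every nonempty level set that CLB can choose has an admissible level. The next iterate has type $(j,i)$ by Lemma 8(b). By Lemma 7 with $\alpha=1$, it has $g>\Delta$ and produces the cut $a_{j,i}$. The induction continues for $M(n+1)$ iterations. ∎

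For $\Lambda=1/\epsilon$, parts (a) and (b) give $\Omega(\epsilon^{-3(1+\rho)/(1+3\rho)})$, which matches [2, Theorem 6]. Part (c) with $\rho=0$ matches the bound of [11]. None of the evaluated points is an $\epsilon$-solution, so a better stopping test would not help.

### 4.3 A lower bound for all zero-level methods

A general zero-level method need not use projections. It may also query where several smoothed pieces are active, hoping to obtain a weaker cut and hence a larger level set. We use a resisting oracle [9] that commits to a new piece only when that piece is exactly the cut returned.

For $0\le j\le M$, define

$$Q_j=\sum_{i=0}^j(1-\gamma_{j-i})p_i,\qquad\text{where }\ \gamma_r=\frac1{4b}\sum_{s=1}^r\frac1s.$$

Note that $\gamma_0=0$, and that $\gamma_r\le1/4$ for $r\le M$. Let $Z_0=\{v_0\}$ and

$$Z_j=\Big\{x\in X:\ P_{j-1}+p_*+\sum_{i=j+1}^M(i-j)p_i\le\frac1{8b}\Big\},\qquad1\le j\le M.$$

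Put $C_j=\operatorname{conv}(Z_0\cup\dots\cup Z_j)$.

**Lemma 10.** *On $C_j$ we have $P_j\ge7/8$ and $Q_j\ge Q_{j+1}\ge\dots\ge Q_M$. Consequently, for $j\le j'\le M$ and $0\le\sigma\le\sigma'$,*

$$Q_{j'}-\sigma'P_{j'}\le Q_j-\sigma P_j-\tfrac78(\sigma'-\sigma)\quad\text{on }C_j.\tag{8}$$

*Proof.* The inequalities are linear, so it suffices to check them on $Z_i$ for each $i\le j$. There $p_i\ge7/8$. For $j\le k<M$ we also have $p_{k+1}\le1/(8b(k+1-i))$. Hence

$$Q_k-Q_{k+1}=\frac1{4b}\sum_{r=0}^k\frac{p_r}{k+1-r}-p_{k+1}\ge\frac{2p_i-1}{8b(k+1-i)}\ge0.$$

Inequality (8) follows because $P_{j'}\ge P_j\ge7/8$. ∎

**Theorem 11.** *For each $\rho\in[0,1]$ there are $c,\Lambda_0>0$ with the following property. If $\Lambda_0\le\Lambda\le1/\epsilon$, then every zero-level method has an instance in $\mathcal P_\rho(\Lambda)$ on which $g(z_k)>\epsilon$ for all its oracle points $z_k$ with $k\le T$, where*

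$$T\ge c\,\frac{\Lambda^{(1+\rho)/(1+3\rho)}}{(\log\Lambda)^{1+\rho}}\ \epsilon^{-2/(1+3\rho)}.$$

*Proof.* **Parameters.** Take

$$M=\Big\lfloor\frac{\Lambda}{1920(\log_2\Lambda)^{1+3\rho}}\Big\rfloor,\qquad n=\big\lfloor(480\Delta M^\rho)^{-2/(1+3\rho)}\big\rfloor,\qquad T=Mn,$$

$$\omega=16b\Delta,\qquad V=3(M+1)\omega,\qquad\mathcal K=\mathbb R^{2T},\qquad\Gamma=4\Delta\sqrt n,\qquad\delta=\frac\Delta{10T}.$$

For large $\Lambda$ we have $10\le b\le\log_2\Lambda$. Hence $V\le384Mb\epsilon\le\Lambda\epsilon$, and (6) holds.

We also have $n\ge b^2$. If $\rho<1$, this holds for large $\Lambda$ because $480\Delta M^\rho\le1920\Lambda^{\rho-1}$. If $\rho=1$, it holds because $480\Delta M\le(\log_2\Lambda)^{-4}$.

The choice of $n$ gives $3\Gamma^{1+\rho}\le\delta^\rho$ and the stated order of $T$. Finally,

$$\frac\delta\Delta V\le\frac{96\,b}{10\,n}\,\Delta\le\Delta.\tag{9}$$

**The pieces.** For $0\le j\le M$, $\sigma\in[0,1/4]$ and $\|u\|_2\le1$, let

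$$a[j,\sigma,u]=\Delta\big(Q_j-\sigma P_j-p_*+\sqrt n\,u^\top y\big).$$

We call this a piece of block $j$. The coefficients of $p_0,\dots,p_j$ in $Q_j-\sigma P_j$ are increasing and lie in $[1/2,1]$. By summation by parts, $Q_j-\sigma P_j$ is a combination of $P_0,\dots,P_j$ with total absolute weight at most $2$. Lemma 6(a) then bounds the gradient of each piece by $\Delta(3b+\sqrt n)\le\Gamma$. Each piece equals $-\Delta$ at $v_*$.

**The oracle.** Start with $\mathcal A_0=\{a_0\}$, where $a_0=\tilde a_0=a[0,0,0]$, and put $j_0=0$. The answer at $z_0$ is the cut $a_0$.

For $1\le k\le T$, suppose that $\mathcal A_{k-1}=\{a_0,\dots,a_{s-1}\}$, where $1\le s\le k$, and that the method queries $z_k$. Put $j_k=\lceil s/n\rceil$ and form the candidate

$$\tilde a_k=a[\,j_k,\ k/(4T),\ u_k\,].$$

Here $u_k=0$ if $n$ divides $s$. Otherwise $u_k$ is a unit vector orthogonal to $u_1,\dots,u_{k-1}$ and to the $y$-parts of $z_0,\dots,z_k$. The dimension $2T$ allows this.

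If $\tilde a_k(z_k)\ge\max_{\mathcal A_{k-1}}a(z_k)+\delta$, we append $a_s:=\tilde a_k$ to obtain $\mathcal A_k$. Otherwise we put $\mathcal A_k=\mathcal A_{k-1}$. In both cases the oracle returns the cut of $S[\mathcal A_k]$ at $z_k$, and

$$\max_{\mathcal A_k}a(z_k)\ge\tilde a_k(z_k)-\delta.\tag{10}$$

By Lemma 5(c), every appended piece is itself returned as a cut.

**Consistency.** We prove two statements by induction on $k$:

(i) $z_k\in C_{j_k}$, and $X_{k-1}\subseteq Z_{j_k}$ if $k\ge1$.

(ii) The answers at $z_0,\dots,z_k$ are the cuts of $S[\mathcal A_k]$ at those points.

Both hold for $k=0$. Assume that they hold up to $k-1$. By Lemmas 5 and 6(c), the run so far is a run on an instance in $\mathcal P_\rho(\Lambda)$, with constraint $S[\mathcal A_{k-1}]$ and $\Delta_0=\Delta$.

Write $j=j_k$. The set $\mathcal A_{k-1}$ contains at most $n-1$ pieces of block $j$, and their vectors $u$ are orthonormal. Let $\bar u$ be the sum of these vectors, and put $z=(e_j,-\bar u/\sqrt n)\in X$. At $z$ the pieces of earlier blocks vanish, and those of block $j$ are nonpositive.

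All pieces are therefore at most $-\delta$ at the point $(1-\delta/\Delta)z+(\delta/\Delta)v_*$. This point is feasible by Lemma 5(a), so (3) and (9) give

$$\hat L_{k-1}\le j\omega+\Delta.$$

On the other hand, $a_{(j-1)n}$ has been returned as a cut. It belongs to block $j-1$ and has $u=0$. Every point of $X_{k-1}$ thus satisfies

$$P_{j-1}\le2p_*\qquad\text{and}\qquad F\le j\omega+2\Delta=j\omega+\frac{\omega}{8b}.$$

Lemma 6(b) gives $X_{k-1}\subseteq Z_j$. Since $j_0\le j_1\le\dots\le j_k$, Definition 1 yields $z_k\in C_j$. This proves (i).

Now let $i<k$. The $y$-terms of $\tilde a_i$ and $\tilde a_k$ both vanish at $z_i$, and $z_i\in C_{j_i}$. By (8) and (10),

$$\tilde a_k(z_i)\le\tilde a_i(z_i)-\frac{7\Delta}{32T}\le\tilde a_i(z_i)-2\delta\le\max_{\mathcal A_{k-1}}a(z_i)-\delta.$$

By Lemma 5(c), appending $\tilde a_k$ does not change the cut at $z_i$. This proves (ii).

**Conclusion.** Let $g=S[\mathcal A_T]$, or use the last list if the method stops earlier. By (ii) and Lemma 6(c), this is an instance in $\mathcal P_\rho(\Lambda)$ on which the method makes exactly the queries above. Lemma 10 gives $P_{j_k}\ge7/8$, and hence $p_*\le1/8$, at $z_k$. Lemma 5(a) and (10) now yield

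$$g(z_k)\ge\tilde a_k(z_k)-\delta\ge\Delta\Big(\frac7{16}-\frac18\Big)-\delta>\frac\Delta4=\epsilon.\qquad∎$$

For $\Lambda=1/\epsilon$, the lower bound is $\Omega\big(\epsilon^{-(3+\rho)/(1+3\rho)}/\log^{1+\rho}(1/\epsilon)\big)$. By Theorem 3(b), the zero-level version of ACLB-C makes $O(\epsilon^{-(3+\rho)/(1+3\rho)})$ oracle calls on the same class. It needs no knowledge of $\rho$, $H$ or $\lambda$.

## 5 Concluding remarks

The exponent $3(1+\rho)/(1+3\rho)$ proved in [2] is the exact worst-case exponent of uncompressed ACLB. Neither full memory nor the exact model lower bound improves it. Letting the weights continue through empty level sets lowers it to $(3+\rho)/(1+3\rho)$, and no zero-level method has a smaller exponent. Further progress requires leaving this class, for example by relaxing the constraint cuts as in Remark 4.

Three questions remain open. The first is whether the logarithmic loss in Theorem 11 is necessary. The second is whether randomization or a suitable rule for discarding cuts can lower the exponent. The third is whether the objective terms in [2, Theorem 6] are sharp when the constraint is smoother than the objective.
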